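# A HYBRID HALPERN ALGORITHM WITHOUT CONVEX HULLS FOR EQUILIBRIUM AND FIXED POINT PROBLEMS IN A CLASS OF TWICE SMOOTH BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a pseudomonotone equilibrium problem and a nonexpansive mapping $T$ that have a common solution in a uniformly convex and uniformly smooth Banach space. The hybrid algorithm of Shi and Zhu projects onto closed convex hulls of approximate fixed points of $T$. We replace each hull by one half-space, built from finitely many values of $T$ and the second derivative of the norm. The iterates converge strongly to the generalized projection of the initial point onto the common solution set, provided that the feasible set is separable and the squared norm has a continuous, positive definite second derivative away from the origin. This covers the Hardy spaces $H^p$, $2<p<\infty$, which fail Opial's condition. The bifunction is convex and lower semicontinuous in its second variable and satisfies a local condition weaker than Lipschitz-type continuity. If hulls are retained, the same scheme converges in every uniformly convex and smooth space. This corrects and extends the theorem of Shi and Zhu, which fails as stated.

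**Keywords.** Banach space; Halpern iteration; Nonexpansive mapping; Pseudomonotone equilibrium problem; Second derivative of the norm.

**2020 Mathematics Subject Classification.** 47H09, 47J25, 65K15, 46B20.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Banach space $E$, and let $T:C\to C$ be a nonexpansive mapping with fixed point set $Fix(T)$. Two classical ways of approximating a fixed point in norm are the iteration of Halpern [1],
$$x_{n+1}=\alpha_nu+(1-\alpha_n)Tx_n,$$
and the hybrid method of Nakajo and Takahashi [2]. In a Hilbert space, the shrinking version of the latter, due to Takahashi, Takeuchi and Kubota [3], has the basic form
$$K_{n+1}=\{z\in K_n:\|Tx_n-z\|\le\|x_n-z\|\},\qquad x_{n+1}=P_{K_{n+1}}x. \tag{1.1}$$
Here a single value of $T$ gives a half-space containing $Fix(T)$, so further convex constraints are easily added.

In a Banach space the inequality in (1.1) need not define a convex set. Xu [4] therefore used the sets
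$$C_n=\overline{co}\{z\in C:\|z-Tz\|\le t_n\|x_n-Tx_n\|\},\qquad Q_n=\{z\in C:\langle x_n-z,Jx-Jx_n\rangle\ge0\}, \tag{1.2}$$
where $t_n\to0$. Matsushita and Takahashi [5] and Dehghan [6] used hulls of the same kind.

Now let $f:C\times C\to\mathbb R$. The equilibrium problem [7] asks for a point of
$$EP(f,C)=\{z\in C:f(z,y)\ge0\ \ \forall y\in C\},$$
and we are interested in $\Omega=Fix(T)\cap EP(f,C)$. Most Banach space methods for this problem assume that $T$ is of nonexpansive type for the Lyapunov function or a Bregman distance; see [8, 9, 10] and the recent paper [11]. For mappings that are nonexpansive in norm, Takahashi and Yao [12] assumed a homogeneity condition, and Kamraksa and Wangkeeree [13] used convex hulls. For pseudomonotone, Lipschitz-type continuous $f$, Shi and Zhu [14] proposed
$$\begin{cases}y_n=\arg\min_{y\in C}\{\lambda_nf(x_n,y)+\frac12\phi(y,x_n)\},\\ z_n=\arg\min_{y\in C}\{\lambda_nf(y_n,y)+\frac12\phi(y,x_n)\},\\ x_{n+1}=\Pi_{C_n\cap Q_n}J^{-1}(\alpha_nJx+(1-\alpha_n)Jz_n),\end{cases}\tag{1.3}$$
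with $x_1=x$ and the sets (1.2). Their Theorem 3.1 asserts that $x_n\to\Pi_\Omega x$ in uniformly convex and uniformly smooth spaces, under further convexity and weak semicontinuity conditions on $f$.

There are two difficulties. First, $C_n$ involves the values of $T$ on all of $C$, so every step requires global information about the approximate fixed points. Second, $Q_n$ may exclude $\Omega$, and (1.3) can fail even in the Euclidean plane (Example 4.3).

Our main result, Theorem 3.1, obtains the limit $\Pi_\Omega x$ with finitely many values of $T$ and two convex minimizations per iteration. It allows every nonexpansive $T$ and needs weaker conditions on $f$. In return, $C$ must be separable, and the squared norm must have a continuous, positive definite second derivative away from the origin. We know of no earlier method of this kind in spaces such as $H^p$, $2<p<\infty$. Theorem 3.2 shows that the same scheme, run with hulls, covers the whole setting of [14] without uniform smoothness.

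The idea is as follows. If $m\pm h$ are fixed points, add the squared nonexpansiveness inequalities at these two points. The first-order terms cancel. What remains near $m$ is approximately the inequality in (1.1) for the inner product given by the second derivative at $h$. We show that the resulting half-spaces remove every point $u\in C\setminus Fix(T)$, unless $Fix(T)\cup\{u\}$ lies on a line. A Halpern step settles this exceptional case.

The shrinking construction comes from [3], and constraints of the form $f(y,\cdot)\le0$ appear in Iusem and Sosa [15]. Second derivatives of norms have also been used in the structure theory of contractive projections; see [16].

## 2. Preliminaries

Throughout, $E$ is uniformly convex and smooth. Complex spaces are regarded as real spaces. Let $J$ be the normalized duality mapping and put
$$\phi(z,x)=\|z\|^2-2\langle z,Jx\rangle+\|x\|^2.$$
Then $\phi(\cdot,x)$ is convex and continuous, and $\phi(z,x)\ge(\|z\|-\|x\|)^2$. The generalized projection $\Pi_Kx$ is the unique minimizer of $\phi(\cdot,x)$ on a nonempty closed convex set $K$.

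We write $F=Fix(T)$, which is closed and convex, and $S=\frac12(I+T)$. We fix $\{\alpha_n\}\subset(0,1)$ with $\alpha_n\to0$ and $\sum\alpha_n=\infty$.

**Lemma 2.1.** [17, 18] *For $z\in K$, one has $\phi(z,\Pi_Kx)+\phi(\Pi_Kx,x)\le\phi(z,x)$. If $\{z_n\}$ and $\{w_n\}$ are bounded and $\phi(z_n,w_n)\to0$, then $\|z_n-w_n\|\to0$.*

**Lemma 2.2.** *Let $E$ also be uniformly smooth, and let $F\ne\emptyset$.*

(a) [19] *There is a nonexpansive retraction $R$ of $C$ onto $F$ such that $\langle y-Ry,J(z-Ry)\rangle\le0$ for all $y\in C$ and $z\in F$.*

(b) [20] *For every $w\in C$, the sequence $\{S^nw\}$ converges weakly to a point of $F$.*

(c) [21, 22] *If $u,x_1'\in C$ and $x'_{n+1}=\alpha_nu+(1-\alpha_n)Sx'_n$, then $x'_n\to Ru$.*

**Lemma 2.3.** [23] *If $s_n\ge0$, $s_{n+1}\le(1-\alpha_n)s_n+\alpha_nt_n$ and $t_n\to0$, then $s_n\to0$.*

**Lemma 2.4.** [24] *Let $D\subset C$ be bounded, closed and convex. For every $\eta>0$ there is $\delta>0$ such that $\|z-Tz\|\le\eta$ for all $z\in\overline{co}\{y\in D:\|y-Ty\|\le\delta\}$.*

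We shall use two moduli, both depending only on the norm. For $\eta\ge0$ and $M>0$, let
$$\beta(\eta,M)=\sup\{\|v-\lambda d\|:\ \lambda\in[0,1],\ \|d\|\le M,\ \|v\|\le\lambda\|d\|+\eta,\ \|d-v\|\le(1-\lambda)\|d\|\}.$$
This function is finite and nondecreasing in each variable. The next lemma is a form of Bruck's two-point estimate [25].

**Lemma 2.5.** *For each $M$, $\beta(\eta,M)\to0$ as $\eta\to0$. Let $U:C\to C$ be nonexpansive, $Uz=z$, $a\in C$, $\|z-a\|\le M$ and $\|a-Ua\|\le\eta$. Then $\|y-Uy\|\le\beta(\eta,M)$ for every $y\in[a,z]$.*

*Proof.* Suppose that $\eta_k\to0$ and that admissible triples satisfy $\|v_k-\lambda_kd_k\|\ge\kappa>0$. This norm is at most $2\lambda_k\|d_k\|+\eta_k$ and at most $2(1-\lambda_k)\|d_k\|$. Hence $\lambda_k$, $1-\lambda_k$ and $\|d_k\|$ are eventually bounded away from zero. The vectors
$$v_k'=\frac{v_k}{\lambda_k\|d_k\|},\qquad v_k''=\frac{d_k-v_k}{(1-\lambda_k)\|d_k\|}$$
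have norms at most $1+o(1)$, and $\|\lambda_kv_k'+(1-\lambda_k)v_k''\|=1$. Uniform convexity gives $v_k'-v_k''\to0$. Thus
$$v_k-\lambda_kd_k=\lambda_k(1-\lambda_k)\|d_k\|(v_k'-v_k'')\to0,$$
a contradiction.

For the second assertion, write $y=a+\lambda(z-a)$ and take $d=z-a$ and $v=Uy-a$ in the definition of $\beta$. □

Suppose next that $\frac12\|\cdot\|^2$ is twice continuously Fréchet differentiable on $E\setminus\{0\}$. Its second derivative at $h$ is a bounded, symmetric, positive semidefinite bilinear form $B_h$, and $B_{sh}=B_h$ for $s>0$. Put $|k|_h^2=B_h(k,k)$ and
$$\omega(h,t)=\sup\{\|B_{h+k}-B_h\|:\|k\|\le t\|h\|\}\quad(0\le t<1),\qquad \omega(h,t)=\infty\quad(t\ge1).$$
By homogeneity and continuity,
$$\omega(sh,t)=\omega(h,t)\ \ (s>0),\qquad \omega(h,t)\to0\ \text{ as }h\to d\ne0,\ t\to0. \tag{2.1}$$
Let $G_h(k)=\frac12(\|h+k\|^2+\|h-k\|^2)-\|h\|^2$. For $\|k\|<\|h\|$, Taylor's formula gives
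$$G_h(k)=\int_0^1(1-s)(B_{h+sk}+B_{h-sk})(k,k)\,ds.$$
Consequently,
$$\big|G_h(k)-|k|_h^2\big|\le\omega(h,t)\|k\|^2\qquad\text{if }\|k\|\le t\|h\|\text{ and }t<1. \tag{2.2}$$

## 3. Main Results

In this section $T:C\to C$ is nonexpansive and $\Omega\ne\emptyset$. The conditions on $f$ are the following.

- **(A1)** $f$ is pseudomonotone: $f(z,y)\ge0$ implies $f(y,z)\le0$.
- **(A2)** For each $y\in C$, $f(y,y)=0$ and $f(y,\cdot)$ is convex and lower semicontinuous.
- **(A3)** For each $z\in C$, $\Delta(z,t)=o(t)$ as $t\downarrow0$. Here $\Delta(z,t)$ is the supremum of $f(u,w)-f(u,y)-f(y,w)$ over all $u,y,w\in C$ within distance $t$ of $z$.

Except in Theorem 3.2, we also assume the following.

- **(B1)** $E$ is uniformly smooth, and $C$ has a countable dense subset $W$.
- **(B2)** $\frac12\|\cdot\|^2$ is twice continuously Fréchet differentiable on $E\setminus\{0\}$, and $|k|_h>0$ for all $h,k\ne0$.

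We first define the half-spaces. Given $a,b,u\in C$ with $a\neq b$, $\varepsilon\in(0,1)$, $r>0$ and $n\in\mathbb N$, put
$$\begin{aligned}
&c=\tfrac12(a+b),\qquad h=\tfrac12(1-\varepsilon)(b-a),\qquad w=c+\varepsilon(u-c),\\
&v=c+\varepsilon^{-1}(S^nw-c),\qquad M=r+\max\{\|a\|,\|b\|,\|u\|,\|v\|\},\\
&\sigma=\beta\big(\max\{\|a-S^na\|,\|b-S^nb\|\},M\big),\\
&e=2M^2\omega\big(h,\varepsilon M/\|h\|\big)+\varepsilon^{-2}\sigma(4\|h\|+\sigma),
\end{aligned}\tag{3.1}$$
and
$$H(n;a,b,\varepsilon;u,r)=\{z\in E:|v-z|_h^2\le|u-z|_h^2+e\}.$$
If $a=b$ or $e=\infty$, this set is defined to be $E$. The term $|z|_h^2$ cancels, so the set is always a closed half-space or $E$.

**Algorithm 1.** Hybrid Halpern algorithm with second-order half-spaces

**Initialization.** Take $x\in C$ and set $x_1=u_1=x$, $K_1=C$ and $r_1=1$. Choose a sequence $(a_n,b_n,\varepsilon_n)$ in $W\times W\times(\mathbb Q\cap(0,1))$ in which every triple occurs infinitely often.

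**Iteration step.** Compute
$$\begin{cases}
y_n\in\arg\min\{f(u_n,y):y\in C,\ \|y-u_n\|\le\varepsilon_n\},\\
H_n=H(n;a_n,b_n,\varepsilon_n;u_n,\|x\|+r_n),\\
D_n=\{z\in K_n\cap H_n:f(y_n,z)\le0\}.
\end{cases}$$
If some $z\in D_n$ has $\phi(z,x)\le r_n^2$, set $K_{n+1}=D_n$ and $r_{n+1}=r_n$. Otherwise *restart*: set $K_{n+1}=C$ and $r_{n+1}=2r_n$. Finally, put
$$u_{n+1}=\Pi_{K_{n+1}}x,\qquad x_{n+1}=\alpha_nu_n+(1-\alpha_n)Sx_n.$$

**Remark 3.1.** The point $y_n$ exists by (A2) and weak compactness, and each $K_n$ is nonempty, closed and convex. Iteration $n$ uses at most $3n+1$ values of $T$. It adds at most one linear and one convex constraint.

**Remark 3.2.** The bifunctions of [14] satisfy (A1)–(A3). Indeed, subdifferentiability implies lower semicontinuity, and the Lipschitz-type condition
$$f(u,y)+f(y,w)\ge f(u,w)-c_1\|u-y\|^2-c_2\|y-w\|^2$$
gives $\Delta(z,t)\le4(c_1+c_2)t^2$. The weak upper semicontinuity and the interior-or-continuity assumption of [14] are not needed.

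Condition (A3) also holds for $f(u,y)=\langle y-u,Au\rangle+\psi(y)-\psi(u)$ whenever $A:C\to E^*$ is norm continuous. In that case the expression in (A3) equals $\langle w-y,Au-Ay\rangle$.

**Lemma 3.1.** *Let $\{u_n\}\subset C$ be any sequence converging to $u$, and let $y_n$ be chosen as in Algorithm 1. If $f(y_n,u)\le0$ for all large $n$, then $u\in EP(f,C)$. Moreover,*
$$EP(f,C)=\{z\in C:f(y,z)\le0\ \ \forall y\in C\}. \tag{3.2}$$

*Proof.* Fix $y\in C\setminus\{u\}$ and a rational $\varepsilon$ with $0<\varepsilon<\min\{1,2\|y-u\|\}$. Put $\theta=\varepsilon/(2\|y-u\|)$ and $w=u+\theta(y-u)$. Choose $n$ such that $\varepsilon_n=\varepsilon$, $\|u_n-u\|\le\varepsilon/2$ and $f(y_n,u)\le0$.

Then $\|w-u_n\|\le\varepsilon$, so $f(u_n,y_n)\le f(u_n,w)$. The points $u_n,y_n,w$ lie within $2\varepsilon$ of $u$. With $\Delta=\Delta(u,2\varepsilon)$, we obtain
$$f(u_n,u)\le f(u_n,y_n)+\Delta\le f(u_n,w)+\Delta\le f(u_n,u)+f(u,w)+2\Delta.$$
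By (A2), $0\le\theta f(u,y)+2\Delta(u,2\varepsilon)$. Dividing by $\theta$ and letting $\varepsilon\to0$ gives $f(u,y)\ge0$.

In (3.2), the inclusion $\subset$ is (A1). The reverse inclusion follows by applying the first assertion to a constant sequence. □

By (3.2), the sets $EP(f,C)$ and $\Omega$ are closed and convex. We put $\bar x=\Pi_\Omega x$.

**Lemma 3.2.** *Every $z\in F$ with $\|z\|\le r$ belongs to $H(n;a,b,\varepsilon;u,r)$.*

*Proof.* We may assume $a\ne b$ and $e<\infty$, so that $\varepsilon M<\|h\|$. The points $a,b,u,v$ lie within $M$ of $z$. For $m=c+\varepsilon(z-c)$ we have
$$m-h=a+\varepsilon(z-a),\qquad m+h=b+\varepsilon(z-b).$$
Lemma 2.5, applied to $S^n$, gives $\|S^n(m\pm h)-(m\pm h)\|\le\sigma$. Since $w-m=\varepsilon(u-z)$ and $S^nw-m=\varepsilon(v-z)$, nonexpansiveness yields
$$\|\varepsilon(v-z)\mp h\|\le\|\varepsilon(u-z)\mp h\|+\sigma.$$
The norm on the right is at most $2\|h\|$. Squaring and averaging over the two signs, we get
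$$G_h(\varepsilon(v-z))\le G_h(\varepsilon(u-z))+\sigma(4\|h\|+\sigma).$$
Apply (2.2) to both sides with $t=\varepsilon M/\|h\|$ and divide by $\varepsilon^2$. This gives $|v-z|_h^2\le|u-z|_h^2+e$. □

**Lemma 3.3.** *Algorithm 1 restarts only finitely often. The sequence $\{u_n\}$ converges strongly to a point $u\in EP(f,C)$ such that $\phi(u,x)\le\phi(\bar x,x)$ and $u\in H_n$ for all large $n$.*

*Proof.* We claim that
$$\phi(\bar x,x)\le r_n^2\ \Longrightarrow\ \bar x\in K_n. \tag{3.3}$$
This is clear for $n=1$ and immediately after a restart. Suppose that $\phi(\bar x,x)\le r_n^2$ and $\bar x\in K_n$. Then $\|\bar x\|\le\|x\|+r_n$, so $\bar x\in D_n$ by Lemma 3.2 and (A1). Thus step $n$ is not a restart, and $\bar x\in K_{n+1}$. This proves (3.3) by induction. It also shows that restarts occur only while $r_n^2<\phi(\bar x,x)$, so there are none from some index $n_0$ on.

By construction, $\phi(u_n,x)\le r_n^2$. Together with (3.3), this gives $\phi(u_n,x)\le\phi(\bar x,x)$ for all $n$. In particular, $\{u_n\}$ is bounded. For $m\ge n\ge n_0$ we have $u_m\in K_n$, so
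$$\phi(u_m,u_n)\le\phi(u_m,x)-\phi(u_n,x).$$
Hence $\{\phi(u_n,x)\}_{n\ge n_0}$ is nondecreasing and convergent, and $\{u_n\}$ is Cauchy by Lemma 2.1. Its limit $u$ satisfies $\phi(u,x)\le\phi(\bar x,x)$ and lies in $K_{n+1}=D_n$ for all $n\ge n_0$. Lemma 3.1 gives $u\in EP(f,C)$. □

The next two lemmas identify points that the half-spaces remove.

**Lemma 3.4.** *Let $u\in C\setminus F$, and suppose that $F\cup\{u\}$ is not contained in a line. Then there are $q\in F$, $\xi\in E^*$ and a curve $\gamma:(-t_0,t_0)\to F$ such that $\gamma(0)=q$, the derivative $d=\gamma'(0)$ exists and is nonzero, and*
$$\langle u-q,\xi\rangle=1,\qquad\langle z-q,\xi\rangle\le0\quad\forall z\in F. \tag{3.4}$$

*Proof.* Choose $z_0\in F$ off the line through $u$ and $Ru$, and put $y(t)=u+t(z_0-u)$. Let $t^*\in(0,1]$ be the first $t\ge 0$ with $y(t)\in F$. The point $y(t^*)$ is also off that line, so $Ry(t^*)=y(t^*)\ne Ry(0)$.

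Thus $t\mapsto Ry(t)$ is a nonconstant Lipschitz curve on $[0,t^*]$. In a reflexive space, a Lipschitz curve is differentiable almost everywhere and is the integral of its derivative [26]. Hence it has a nonzero derivative at some $\tau\in(0,t^*)$. Put $q=Ry(\tau)$ and $\gamma(t)=Ry(\tau+t)$ for small $|t|$.

Let $V$ be the closure of $\bigcup_{s\ge0}s(F-q)$, which is a closed convex cone. By Lemma 2.2(a) and the homogeneity and continuity of $J$,
$$\langle y(\tau)-q,Jk\rangle\le0\quad\forall k\in V.$$
Since $y(\tau)\notin F$, we have $y(\tau)\ne q$, and therefore $y(\tau)-q\notin V$. But
$$y(\tau)-q=(1-\tau)(u-q)+\tau(z_0-q),\qquad z_0-q\in V.$$
Hence $u-q\notin V$. Separating $u-q$ from $V$ gives (3.4). □

**Lemma 3.5.** *Let $u$ be as in Lemma 3.4, let $u_n\to u$ in $C$, and let $r>0$. There are $a,b\in W$ and a rational $\varepsilon\in(0,1)$ such that $u\notin H(n;a,b,\varepsilon;u_n,r)$ for all large $n$.*

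*Proof.* Take $q,\xi,\gamma,d$ from Lemma 3.4. Put $L=r+\|q\|+\|u-q\|+1$ and
$$\mu=\inf\{|k|_d^2:\|k\|\le2L,\ \langle k,\xi\rangle\ge\tfrac12\}.$$
This set of vectors $k$ contains $u-q$, is weakly compact and does not contain $0$. The function $|\cdot|_d^2$ is convex and continuous, so the infimum is attained. By (B2), $\mu>0$.

*Step 1: choice of the triple.* Let $j>8+\|d\|+4\|\xi\|$ be an integer, to be fixed in Step 3. Since $\gamma'(0)=d$, there is a rational $\varepsilon>0$ with
$$j\varepsilon<\min\{t_0,1/j\},\qquad\|\gamma(\pm j\varepsilon)-q\mp j\varepsilon d\|\le\varepsilon/j.$$
By Lemma 2.5, choose $\eta\in(0,\varepsilon/j)$ with $\beta(2\eta,L)\le\varepsilon^2/j$. Then choose $a,b\in W$ within $\eta$ of $\gamma(-j\varepsilon)$ and $\gamma(j\varepsilon)$, respectively. With $c$ and $h$ as in (3.1),
$$\|c-q\|\le2\varepsilon/j,\qquad\|\tfrac12(b-a)-j\varepsilon d\|\le2\varepsilon/j. \tag{3.5}$$
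These choices depend on $j$ but not on $n$. As $j\to\infty$,
$$\frac h{j\varepsilon}\to d,\qquad h\to0,\qquad\frac{\varepsilon}{\|h\|}\to0,\qquad\|B_h-B_d\|\to0. \tag{3.6}$$
In particular, we may assume that $j$ is large enough for $a\ne b$.

*Step 2: estimates for fixed $j$.* Let $w_n,v_n,M_n,\sigma_n,e_n$ be the quantities (3.1) for the data $(n;a,b,\varepsilon;u_n,r)$. Since $S^nq=q$,
$$\|v_n-c\|\le\varepsilon^{-1}(\|w_n-q\|+\|q-c\|)\le\|u_n-c\|+4/j.$$
Thus $\|v_n\|\le\|q\|+\|u_n-q\|+8/j$. Also $\|a\|,\|b\|\le\|q\|+(\|d\|+2)/j$. Hence, for all large $n$, we have $M_n\le L$ and $\|u-v_n\|\le2L$.

The points $a$ and $b$ are within $\eta$ of $F$, so $S^n$ moves each of them by at most $2\eta$. For large $n$ it follows that $\sigma_n\le\varepsilon^2/j$ and
$$e_n\le\bar e_j:=2L^2\omega(h,\varepsilon L/\|h\|)+(4\|h\|+1)/j. \tag{3.7}$$

Next, $w_n\to w=c+\varepsilon(u-c)$ and $\|S^nw_n-S^nw\|\le\|w_n-w\|$. By Lemma 2.2(b), $S^nw_n$ converges weakly to a point of $F$. From (3.4), (3.5) and the identity
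$$v_n-q=\varepsilon^{-1}(S^nw_n-q)+(1-\varepsilon^{-1})(c-q),$$
we obtain
$$\liminf_{n\to\infty}\langle u-v_n,\xi\rangle\ge1-2\|\xi\|/j>\tfrac12.$$
So $|u-v_n|_d^2\ge\mu$ for large $n$, and therefore
$$|v_n-u|_h^2\ge\mu-4L^2\|B_h-B_d\|. \tag{3.8}$$

*Step 3: conclusion.* By (2.1) and (3.6), we can fix $j$ with $\bar e_j+4L^2\|B_h-B_d\|<\mu/2$. For large $n$ we also have $|u_n-u|_h^2<\mu/2$. Then (3.7) and (3.8) give $|v_n-u|_h^2>|u_n-u|_h^2+e_n$. □

We can now prove the main result.

**Theorem 3.1.** *Let $C$ be a nonempty closed convex subset of a uniformly convex Banach space $E$, and assume* (B1) *and* (B2). *Let $T:C\to C$ be nonexpansive, let $f$ satisfy* (A1)–(A3), *and let $\Omega\ne\emptyset$. Then the sequence $\{x_n\}$ of Algorithm 1 converges strongly to $\Pi_\Omega x$.*

*Proof.* Let $u$ be the limit in Lemma 3.3. Put $x_1'=x$ and $x_{n+1}'=\alpha_nu+(1-\alpha_n)Sx_n'$. Then
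$$\|x_{n+1}-x_{n+1}'\|\le(1-\alpha_n)\|x_n-x_n'\|+\alpha_n\|u_n-u\|.$$
Lemmas 2.3 and 2.2(c) give $x_n\to Ru$. It remains to show that $Ru=\bar x$.

**Case 1.** Suppose that $u\in F$. Then $u\in\Omega$ and $\phi(u,x)\le\phi(\bar x,x)$, so $Ru=u=\bar x$.

**Case 2.** Suppose that $u\notin F$. The number $\|x\|+r_n$ is eventually equal to a constant $r$. If $F\cup\{u\}$ were not contained in a line, the triple given by Lemma 3.5 would be used infinitely often. We would then have $u\notin H_n$ for infinitely many $n$, contrary to Lemma 3.3.

Hence $F\cup\{u\}$ lies on a line, and $\bar x-Ru=s(u-Ru)$ for some $s\in\mathbb R$. Lemma 2.2(a) gives $s\|u-Ru\|^2\le0$. Thus $s\le0$, which means that $Ru\in[u,\bar x]$.

Both endpoints of this segment belong to the convex set $EP(f,C)$, so $Ru\in\Omega$. By convexity,
$$\phi(Ru,x)\le\max\{\phi(u,x),\phi(\bar x,x)\}=\phi(\bar x,x).$$
Therefore $Ru=\bar x$. □

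If convex hulls are admitted, as in [4, 5, 14], conditions (B1) and (B2) can be dropped.

**Theorem 3.2.** *Let $C$ be a nonempty closed convex subset of a uniformly convex and smooth Banach space. Let $T:C\to C$ be nonexpansive, let $f$ satisfy* (A1)–(A3), *and let $\Omega\ne\emptyset$. In Algorithm 1, omit $a_n$ and $b_n$, let $\varepsilon_n$ take every rational value in $(0,1)$ infinitely often, and use*
$$H_n=\overline{co}\{z\in C:\|z\|\le\|x\|+r_n,\ \|z-Tz\|\le1/n\}.$$
*Then $x_n\to\Pi_\Omega x$ strongly.*

*Proof.* Lemma 3.1 does not use (B1) or (B2). Lemma 3.3 uses only that $H_n$ is closed and convex and contains every $z\in F$ with $\|z\|\le\|x\|+r_n$. Thus both lemmas remain valid. Since $r_n$ is eventually constant and $u\in H_n$ for large $n$, Lemma 2.4 gives $u\in F$. Hence $u\in\Omega$ and $\phi(u,x)\le\phi(\bar x,x)$, so $u=\bar x$. Finally,
$$\|x_{n+1}-\bar x\|\le(1-\alpha_n)\|x_n-\bar x\|+\alpha_n\|u_n-\bar x\|,$$
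and Lemma 2.3 applies. □

**Remark 3.3.** Positive definiteness was used only for $B_d$, where $d$ is the tangent vector of Lemma 3.4. In Theorem 3.1 it is therefore enough to require it for nonzero $h\in\overline{\operatorname{span}}(F-F)$. No estimate of the form $|k|_h\ge\kappa\|k\|$ is needed.

## 4. Examples

The first two examples give spaces covered by Theorem 3.1. Both fail Opial's condition [27], which requires $\liminf\|z_n\|<\liminf\|z_n+z\|$ whenever $z_n\rightharpoonup0$ and $z\ne0$. The third example concerns (1.3), and the fourth shows that separability is needed. Throughout, $2<p<\infty$.

**Example 4.1.** Let $E$ be a separable closed subspace of a real or complex $L^p$ space. It is uniformly convex and uniformly smooth. The function $|\zeta|^p$ is $C^2$, with Hessian of order $|\zeta|^{p-2}$. The associated superposition operator is continuous from $L^p$ to $L^{p/(p-2)}$, so Hölder's inequality shows that the norm is $C^2$ away from $0$.

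For $\|h\|=1$ and $\rho=\operatorname{Re}(\bar hk)$, differentiation gives
$$|k|_h^2=\int|h|^{p-2}|k|^2+(p-2)\left[\int|h|^{p-4}\rho^2-\Big(\int|h|^{p-2}\rho\Big)^2\right],$$
with integrals over $\{h\ne0\}$. The bracket is nonnegative by the Cauchy–Schwarz inequality. Hence (B2) holds if every nonzero element of $E$ is nonzero almost everywhere. This is true of the Hardy space $H^p$ of the disc [28].

To see that $H^p$ fails Opial's condition, take $\varphi(\zeta)=\zeta+s\zeta^2$ with small $s>0$. For normalized measure on the circle,
$$\int|\varphi|^{p-2}\operatorname{Re}\varphi=\tfrac12(p-2)s+O(s^2)\ne0.$$
So $\|\varphi+t\|<\|\varphi\|$ for some real $t$. The functions $z_n(\zeta)=\varphi(\zeta^n)$ tend weakly to zero, while $\|z_n+t\|=\|\varphi+t\|$ and $\|z_n\|=\|\varphi\|$.

By Remark 3.3, Theorem 3.1 also applies in $L^p[0,1]$ itself to those mappings for which every nonzero element of $\overline{\operatorname{span}}(F-F)$ is nonzero almost everywhere.

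**Example 4.2.** Give $L^p[0,1]$ the norm
$$\|z\|=(\|z\|_p^2+\delta\|z\|_2^2)^{1/2},\qquad\delta>0. \tag{4.1}$$
This space embeds isometrically in $L^p\oplus_2L^2$, so it is uniformly convex and uniformly smooth. Condition (B2) holds because $|k|_h^2\ge\delta\|k\|_2^2$.

Let $\varphi=2$ on $[0,\frac13)$ and $\varphi=-1$ on $[\frac13,1)$, extended periodically. Then $\int_0^1\varphi=0$ and $\int_0^1|\varphi|^{p-2}\varphi\ne0$. Hence $t\mapsto\|\varphi+t\|$ has its unique minimum at some $s\ne0$. The weakly null sequence $\varphi(n\,\cdot)$ therefore violates Opial's condition.

**Example 4.3.** Let $E=C=\mathbb R^2$, $T=I$ and $f(u,y)=\langle y-u,Au\rangle$, where $A$ is the rotation through $\pi/2$. All assumptions of [14] hold with $c_1=c_2=\frac12$, and $\Omega=\{0\}$. Take $\|x\|=1$ and the admissible parameters $\lambda_n=0.9$ and $\alpha_n=t_n=1/(10n)$.

In (1.3) we have $C_1=Q_1=\mathbb R^2$ and $z_1=x-0.9Ax-0.81x$. Thus
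$$\|x_2-x\|^2=0.81\,(0.81+0.6561)=1.187541.$$
The inclusion $x_{n+1}\in Q_n$ implies $\|x_{n+1}-x\|\ge\|x_n-x\|$. Hence $\|x_n\|\ge\|x_2-x\|-1>0.08$ for all $n\ge2$. So [14, Theorem 3.1] fails as stated.

**Example 4.4.** Let $\Gamma$ be uncountable, and let $E=C=L^p([0,1]^\Gamma)$ with the norm (4.1). Put $f(u,y)=(\int y-1)^2-(\int u-1)^2$. With $\varphi$ and $s$ from Example 4.2, let $m_i$ be $(\varphi+s)/\|\varphi+s\|$, regarded as a function of the coordinate $i\in\Gamma$. Then $\int m_i\ne0$. Also $Jm_i$ depends only on that coordinate, and $\int Jm_i=0$ by the minimality of $s$.

The mapping $T_iz=\langle z,Jm_i\rangle m_i$ is nonexpansive, and its only common solution with $f$ is $m_i/\int m_i$. All hypotheses of Theorem 3.1 hold except separability.

Consider a deterministic method that accesses the mapping only through finitely many values per iteration, and answer each evaluation by $0$. Every element of $E$ depends on countably many coordinates, and $T_iz=0$ if $z$ does not depend on coordinate $i$. So at each stage the answers are those of some $T_i$.

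The evaluation points and iterates of the whole run involve only countably many coordinates. For any other $i$, this is the run of the method on $T_i$. Its iterates stay in the closed subspace of functions that do not depend on coordinate $i$, so they cannot converge to $m_i/\int m_i$.

## 5. Conclusion

For separable feasible sets in uniformly convex and uniformly smooth spaces satisfying (B2), and for bifunctions satisfying (A1)–(A3), the point $\Pi_\Omega x$ can be reached without convex hulls of approximate fixed points. With hulls, the same scheme converges in every uniformly convex and smooth space.

The hull-free theorem does not cover all nonexpansive mappings of $L^p[0,1]$, $p\ne2$, with its usual norm, where (B2) fails. The algorithm accumulates constraints and searches through a dense set, and we claim no rate of convergence.

## References

[1] B. Halpern, Fixed points of nonexpanding maps, Bull. Amer. Math. Soc. 73 (1967), 957–961.

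[2] K. Nakajo, W. Takahashi, Strong convergence theorems for nonexpansive mappings and nonexpansive semigroups, J. Math. Anal. Appl. 279 (2003), 372–379.

[3] W. Takahashi, Y. Takeuchi, R. Kubota, Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces, J. Math. Anal. Appl. 341 (2008), 276–286.

[4] H. K. Xu, Strong convergence of approximating fixed point sequences for nonexpansive mappings, Bull. Aust. Math. Soc. 74 (2006), 143–151.

[5] S. Matsushita, W. Takahashi, Approximating fixed points of nonexpansive mappings in a Banach space by metric projections, Appl. Math. Comput. 196 (2008), 422–425.

[6] H. Dehghan, Approximating fixed points of asymptotically nonexpansive mappings in Banach spaces by metric projections, arXiv:1111.7107.

[7] E. Blum, W. Oettli, From optimization and variational inequalities to equilibrium problems, Math. Stud. 63 (1994), 123–145.

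[8] W. Takahashi, K. Zembayashi, Strong convergence theorem by a new hybrid method for equilibrium problems and relatively nonexpansive mappings, Fixed Point Theory Appl. 2008 (2008), 528476.

[9] D. V. Hieu, J. J. Strodiot, Strong convergence theorems for equilibrium problems and fixed point problems in Banach spaces, J. Fixed Point Theory Appl. 20 (2018), 131.

[10] Z. Jouymandi, F. Moradlou, Extragradient and linesearch algorithms for solving equilibrium problems and fixed point problems in Banach spaces, arXiv:1606.01615.

[11] M. O. Uba, Strong convergence for countable generalized Bregman nonexpansive-type mappings with equilibrium and variational inequality constraints, arXiv:2608.04427.

[12] W. Takahashi, J. C. Yao, Strong convergence theorems by hybrid methods for nonexpansive mappings with equilibrium problems in Banach spaces, Adv. Math. Econ. 14 (2011), 197–218.

[13] U. Kamraksa, R. Wangkeeree, Generalized equilibrium problems and fixed point problems for nonexpansive semigroups in Banach spaces, J. Global Optim. 51 (2011), 689–714.

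[14] Y. Shi, Z. Zhu, A new hybrid Halpern-based extragradient algorithm for a pseudomonotone equilibrium problem and a fixed point problem of nonexpansive mappings in Banach spaces, J. Appl. Numer. Optim. 6 (2024), 71–82.

[15] A. N. Iusem, W. Sosa, Iterative algorithms for equilibrium problems, Optimization 52 (2003), 301–316.

[16] B. Randrianantoanina, Contractive projections in Orlicz sequence spaces, Abstr. Appl. Anal. 2004 (2004), 133–146.

[17] Y. I. Alber, Metric and generalized projection operators in Banach spaces: properties and applications, in: Theory and Applications of Nonlinear Operators of Accretive and Monotone Type, Dekker, New York, 1996, 15–50.

[18] S. Kamimura, W. Takahashi, Strong convergence of a proximal-type algorithm in a Banach space, SIAM J. Optim. 13 (2002), 938–945.

[19] S. Reich, Strong convergence theorems for resolvents of accretive operators in Banach spaces, J. Math. Anal. Appl. 75 (1980), 287–292.

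[20] S. Reich, Weak convergence theorems for nonexpansive mappings in Banach spaces, J. Math. Anal. Appl. 67 (1979), 274–276.

[21] T. Suzuki, A sufficient and necessary condition for Halpern-type strong convergence to fixed points of nonexpansive mappings, Proc. Amer. Math. Soc. 135 (2007), 99–106.

[22] C. E. Chidume, C. O. Chidume, Iterative approximation of fixed points of nonexpansive mappings, J. Math. Anal. Appl. 318 (2006), 288–295.

[23] H. K. Xu, Another control condition in an iterative method for nonexpansive mappings, Bull. Aust. Math. Soc. 65 (2002), 109–113.

[24] R. E. Bruck, On the convex approximation property and the asymptotic behavior of nonlinear contractions in Banach spaces, Israel J. Math. 38 (1981), 304–314.

[25] R. E. Bruck, A simple proof of the mean ergodic theorem for nonlinear contractions in Banach spaces, Israel J. Math. 32 (1979), 107–116.

[26] J. Diestel, J. J. Uhl, Vector Measures, Amer. Math. Soc., Providence, 1977.

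[27] Z. Opial, Weak convergence of the sequence of successive approximations for nonexpansive mappings, Bull. Amer. Math. Soc. 73 (1967), 591–597.

[28] P. L. Duren, Theory of $H^p$ Spaces, Academic Press, New York, 1970.
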